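\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\la{\langle}
\def\ra{\rangle}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{The Tight Convergence Rate of the Random Incremental\\ Huber Penalty Method for Smooth Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of a smooth convex function subject to $m$ linear inequalities by the random incremental Huber penalty method of Nedi\'c and Tatarenko, which samples one constraint per iteration and stores no multipliers. The known error bounds for methods of this kind are of the order $1/\sqrt K$ after $K$ iterations. We show that the best rate of the method is $(m/K)^{2/3}$, up to logarithmic factors. This rate is attained from a strictly feasible starting point by drawing the penalty parameter at random and reducing the stepsize once. All iterates are then feasible with high probability. The constants are polynomial in the dimension and the Hoffman constant, and no growth or nondegeneracy condition is needed. The proof rests on a concentration inequality, which shows that the sampling noise does not accumulate over time. We also construct a four-dimensional problem on which no choice of the penalty parameters and of stepsizes in the stable range, even an adaptive one, gives an error of smaller order than $(m/K)^{2/3}$.
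\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:problem}
\min f(x)\quad\text{s.t.}\quad \la a_i,x\ra-b_i\le0,\quad i\in[m]=\{1,\dots,m\},
\end{equation}
where $f:\R^n\to\R$ is convex and has Lipschitz continuous gradients, and $m\ge2$ is large. We are interested in methods that look at one randomly drawn constraint per iteration and remember nothing about the constraints drawn earlier.

Random projection and random feasibility methods of this type were developed in \cite{Nedic2011,WangBertsekas,SinghNecoara,ChakrabortyNedic}, and a smoothing method in \cite{Fercoq}. For a merely convex objective, the error bounds in these works are at best of the order $1/\sqrt K$ after $K$ iterations, whether or not the objective is smooth. Relaxed barriers and adaptive sampling rules are studied in \cite{Dimitrieski,Muller}. Faster rates are available to methods that sweep through all the constraints or store information about each of them; see, for example, \cite{Nesterov,Song}, and \cite{LiGrigasAtamturk} for strongly convex problems. Such methods are outside the class considered here.

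Tatarenko and Nedi\'c \cite{TN} penalized the constraints in \eqref{eq:problem} by a one-sided Huber function whose quadratic part begins inside the feasible set, and showed that the penalized solutions can be made feasible. In \cite{NTcdc,NT}, they applied stochastic gradient steps to this penalty, with a time-varying slope $\gamma_k$ and smoothing width $\delta_k$. For convex, possibly nonsmooth, objectives the rate in \cite{NT} is $O(\ln^{1/2+\epsilon}K/\sqrt K)$. In that analysis, the width $\delta_k$ appears only in an error term, and the curvature of the Huber function is never used. This suggests a question: \emph{if $f$ is smooth, so that all the noise comes from the sampled Huber terms, how fast can the method be?} The usual theory of smooth stochastic gradient methods still gives $1/\sqrt K$, since the variance of the sampled gradient does not vanish at the solution.

We show that the answer is $(m/K)^{2/3}$, up to logarithmic factors. The upper bound (Proposition~\ref{prop:rate} and Corollary~\ref{cor:rate}) holds for the iteration of \cite{NT} with a new, randomized choice of its parameters. The lower bound (Proposition~\ref{prop:lower}) holds for all adaptive and randomized choices with stepsizes in the stable range, and for every way of averaging the iterates. To our knowledge, the upper bound is the first rate better than $1/\sqrt K$ for a method of this class on general smooth convex problems \eqref{eq:problem}. The exponent $2/3$ is known for random reshuffling on smooth finite sums \cite{Mishchenko,Cha}. There it comes from sampling without replacement, whereas our constraints are sampled independently.

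The reason for the faster rate is that, on the feasible set, a Huber term produces noise only where it has curvature, and only in the direction in which it contracts. We turn this observation into a Poincar\'e inequality (Proposition~\ref{prop:conc}). It shows that each iterate is concentrated at the scale of a \emph{single} step, however many steps have been taken. Earlier concentration results for stochastic gradient iterates rely on strong convexity \cite{MeradGaiffas}, or on a sharp minimum if the scale of the stepsize is to be reached \cite{LawWaltonYang}. Neither property is assumed here. The other ingredients are classical: Hoffman's bound \cite{Hoffman}, Hajek's drift argument \cite{Hajek}, the Efron--Stein inequality \cite{BLM}, backward iteration of random maps \cite{DiaconisFreedman}, and the comparison of an orbit with its own shifts, as in Baillon's ergodic theorem \cite{Baillon}.

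The paper is organized as follows. Section~\ref{sec:form} states the method and the assumptions. Section~\ref{sec:random} introduces the random penalty parameter and establishes feasibility and concentration of the iterates. Section~\ref{sec:algo} gives the convergence rate, and Section~\ref{sec:lower} the matching lower bound. Section~\ref{sec:concl} lists what remains open.

\section{Problem Formulation and the Penalty Method}\label{sec:form}
We scale the constraints so that $\|a_i\|=1$, and write $r_i(x)=\la a_i,x\ra-b_i$ and $t_+=\max\{t,0\}$. For $\delta\ge0$, let
\[X_\delta=\{x\in\R^n\mid r_i(x)\le-\delta\ \text{ for all } i\in[m]\}.\]
Thus, $X=X_0$ is the feasible set. The projection on a closed convex set $Y$ is denoted by $\Pi_Y$.

For $\delta>0$, the penalty of \cite{TN,NT} is $h_\delta(x;a_i,b_i)=p_\delta(r_i(x))$, where
\[
p_\delta(t)=\begin{cases}t&\text{if }t>\delta,\\ (t+\delta)^2/(4\delta)&\text{if }|t|\le\delta,\\ 0&\text{if }t<-\delta.\end{cases}
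\]
The function $p_\delta$ is convex. Its derivative takes values in $[0,1]$, is Lipschitz continuous with constant $1/(2\delta)$, and satisfies $p'_\delta(0)=1/2$. The random incremental penalty method is
\begin{equation}\label{eq:method}
x_{k+1}=x_k-s_k\left[\nabla f(x_k)+\gamma_k\nabla h_{\delta_k}(x_k;a_{i_k},b_{i_k})\right],\qquad k\ge1,
\end{equation}
where the indices $i_k$ are independent and uniformly distributed on $[m]$.

\begin{assum}\label{as:f}
The function $f$ is convex, and $\nabla f$ is Lipschitz continuous on $\R^n$ with constant $L>0$. There is $M>0$ such that $\|\nabla f(x)\|\le M$ for all $x\in X$. Problem \eqref{eq:problem} has a solution $x^*$.
\end{assum}

We write $f^*=f(x^*)$. The last two conditions hold automatically when $X$ is nonempty and bounded.

Let $\beta\ge1$ be the smallest constant such that $(\sum_{i\in I}\nu_i^2)^{1/2}\le\beta\|\sum_{i\in I}\nu_ia_i\|$ for all scalars $\nu_i$ and all $I\subseteq[m]$ for which $\{a_i\}_{i\in I}$ is linearly independent. We need Hoffman's bound in the following two-sided form, whose standard proof is recalled in Appendix~\ref{app:hoffman}.

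\begin{lem}[Hoffman \cite{Hoffman}]\label{lem:hoffman}
Let $J_1,\dots,J_m$ be closed intervals, possibly unbounded, such that $P=\{y\mid \la a_i,y\ra\in J_i\text{ for all }i\}$ is nonempty. Let $x\in\R^n$ and $v_i=\dist(\la a_i,x\ra,J_i)$. Then,
\[\dist(x,P)\le\beta\min\Big\{\|v\|,\ \sqrt n\max_iv_i\Big\}.\]
\end{lem}

For a differentiable convex function $g$, let
\[B_g(x,x')=g(x)-g(x')-\la\nabla g(x'),x-x'\ra\ge0.\]
If $\nabla g$ is Lipschitz continuous with constant $\ell$, then for all $x,x',y$,
\begin{align}
\|\nabla g(x)-\nabla g(x')\|^2&\le\ell\,\la\nabla g(x)-\nabla g(x'),x-x'\ra=\ell\,\big(B_g(x,x')+B_g(x',x)\big),\label{eq:coco}\\
B_g(y,x')&\le\tfrac{21}{20}B_g(x,x')+\tfrac{21}{2}\ell\,\|y-x\|^2.\label{eq:tri}
\end{align}
Relation \eqref{eq:coco} is the usual cocoercivity. For \eqref{eq:tri}, note that $\psi=B_g(\cdot,x')$ is nonnegative and has $\ell$-Lipschitz gradients, so that $\|\nabla\psi\|^2\le2\ell\psi$. The descent lemma then gives $\psi(y)\le(\sqrt{\psi(x)}+\sqrt{\ell/2}\,\|y-x\|)^2$, and Young's inequality gives \eqref{eq:tri}.

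\section{Random Penalty Parameters}\label{sec:random}
In this section, we run the method \eqref{eq:method} with
\begin{equation}\label{eq:param}
s_k=s,\qquad\delta_k=\delta,\qquad\gamma_k=\gamma u_k^2,
\end{equation}
where the variables $u_k$ are uniformly distributed on $[0,1]$, independent of each other and of the indices.

\begin{assum}\label{as:param}
For an integer $K\ge4m$ and $\Lambda=32+3\ln K$, we have
\[\gamma\ge3m\beta^2M\Lambda,\qquad0<s\le\frac1{16L},\qquad\delta=8s\gamma.\]
The initial point $x_1$ is deterministic and lies in $X_\delta$.
\end{assum}

The condition on $x_1$ is discussed in Remark~\ref{rem:start}. For $\xi=(i,u)\in[m]\times[0,1]$, define
\[F_\xi(x)=f(x)+\gamma u^2p_\delta(r_i(x)),\qquad T_\xi(x)=x-s\nabla F_\xi(x).\]
The method reads $x_{k+1}=T_{\xi_k}(x_k)$ with $\xi_k=(i_k,u_k)$, and the mean of $F_{\xi_k}$ is the penalized function
\[F(x)=f(x)+\frac{\gamma}{3m}\sum_{i=1}^mp_\delta(r_i(x)).\]
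Let $q_i(x)=(r_i(x)+\delta)_+$. By considering the cases $q_i(x)=0$ and $q_i(x)>0$, we see that
\begin{equation}\label{eq:q}
q_i(x)\la a_i,x-x'\ra\ge q_i(x)\big(q_i(x)-q_i(x')\big)\qquad\text{for all }x,x'\in\R^n.
\end{equation}
For $x\in X$, we have $q_i(x)\le\delta$. Since $sM\le\delta/16$, it follows that
\begin{equation}\label{eq:T}
T_\xi(x)=x-s\nabla f(x)-\tfrac1{16}u^2q_i(x)a_i,\qquad\|T_\xi(x)-x\|\le\tfrac\delta8\qquad\text{for all }x\in X.
\end{equation}

\subsection{Feasibility of the Iterates}
By \eqref{eq:T}, a penalty step is a relaxed projection on one of the halfspaces defining $X_\delta$. These steps keep the iterates close to $X_\delta$, and hence inside $X$.

\begin{prop}\label{prop:feas}
Let Assumptions~\ref{as:f} and~\ref{as:param} hold. Then, with probability at least $1-\frac12K^{-2}$, the iterates $x_1,\dots,x_{K+1}$ all lie in $X_{\delta/2}$.
\end{prop}

The proof is a drift argument, given in Appendix~\ref{app:feas}.

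For the analysis only, we introduce the projected iterates
\[\tilde x_1=x_1,\qquad\tilde x_{k+1}=\tilde T_{\xi_k}(\tilde x_k),\qquad\text{where }\tilde T_\xi=\Pi_X\circ T_\xi.\]
They agree with the actual iterates as long as the latter are feasible. We write $\bar x_k=\E[\tilde x_k]$, and note that $\bar x_k\in X$.

\subsection{Concentration of the Iterates}
The next lemma is the key estimate. A change in $u$ increases the squared distance between two trajectories only by a second-order amount, because the curvature of the penalty absorbs the first-order term. This is the purpose of the square in $\gamma_k=\gamma u_k^2$.

\begin{lem}\label{lem:sens}
Let Assumptions~\ref{as:f} and~\ref{as:param} hold. Then, for all $x,x'\in X$, $i\in[m]$, and $u,u'\in[0,1]$,
\[\|\tilde T_{(i,u)}(x)-\tilde T_{(i,u')}(x')\|^2\le\|x-x'\|^2+\frac{\delta^2}4(u-u')^2.\]
\end{lem}

\begin{proof}
Let $q=q_i(x)$ and $q'=q_i(x')$, both of which lie in $[0,\delta]$. Put $t=u^2q-u'^2q'$ and $g=\nabla f(x)-\nabla f(x')$. By \eqref{eq:T} and the nonexpansiveness of $\Pi_X$, the left-hand side is at most
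\[\|x-x'\|^2+\big(2s^2\|g\|^2-2s\la g,x-x'\ra\big)-\tfrac18t\la a_i,x-x'\ra+\tfrac1{128}t^2.\]
The term in parentheses is nonpositive by \eqref{eq:coco}. Using \eqref{eq:q} twice, we obtain
\[t\la a_i,x-x'\ra\ge u^2q(q-q')+u'^2q'(q'-q)=(uq-u'q')^2-qq'(u-u')^2.\]
Moreover, $t=u(uq-u'q')+u'q'(u-u')$, so that $t^2\le2(uq-u'q')^2+2\delta^2(u-u')^2$. After substituting these two estimates, the coefficient of $(uq-u'q')^2$ is negative, and that of $(u-u')^2$ is at most $(\frac18+\frac1{64})\delta^2\le\delta^2/4$.
\end{proof}

\begin{prop}\label{prop:conc}
Let Assumptions~\ref{as:f} and~\ref{as:param} hold. Let $k\ge1$, let $\varphi:\R^n\to\R$ be Lipschitz continuous with constant $1$, and put $G=\frac2\delta(\varphi(\tilde x_k)-\E[\varphi(\tilde x_k)])$. Then,
\[\E[G^2]\le\tfrac12,\qquad\E[e^G]\le\tfrac43.\]
In particular, for all $i\in[m]$,
\begin{equation}\label{eq:conc}
\E\|\tilde x_k-\bar x_k\|^2\le\frac{n\delta^2}8,\qquad
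\E\Big[\Big(r_i(\tilde x_k)-r_i(\bar x_k)-\frac{\delta\Lambda}2\Big)_+\Big]\le\delta e^{-\Lambda}.
\end{equation}
\end{prop}

\begin{proof}
Fix the indices $i_1,\dots,i_{k-1}$. By applying Lemma~\ref{lem:sens} at each step, we see that $\tilde x_k$ is a Lipschitz function of $\mathbf u=(u_1,\dots,u_{k-1})$ with constant $\delta/2$ in the Euclidean norm. Hence, $G$ is bounded and $\|\nabla_{\mathbf u}G\|\le1$ almost everywhere.

Let $H=g(G)$ for a smooth function $g$, and let $H_j$ be the value of $H$ when $u_j$ is replaced by $0$. Since $\tilde T_{(i,0)}$ does not depend on $i$, the variable $H_j$ does not depend on $\xi_j$. For such variables, the Efron--Stein inequality \cite[Theorem~3.1]{BLM} states that $\Var(H)\le\sum_j\E[(H-H_j)^2]$. By the Cauchy--Schwarz inequality,
\[(H-H_j)^2\le u_j\int_0^1(\partial H/\partial u_j)^2\,du_j,\]
where the integral does not depend on $u_j$. We thus obtain the Poincar\'e inequality
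\[\Var(H)\le\tfrac12\E\|\nabla_{\mathbf u}H\|^2\le\tfrac12\E[g'(G)^2].\]
The choice $H=G$ gives $\E[G^2]\le1/2$.

For the exponential moment, we follow Aida and Stroock \cite{AidaStroock}. With $\psi(t)=\E[e^{tG}]$ and $t\in(0,1]$, the choice $H=e^{tG/2}$ gives $(1-t^2/8)\psi(t)\le\psi(t/2)^2$. We iterate this relation. Since $G$ is bounded and centered, $\psi(2^{-j})^{2^j}\to1$. Therefore,
\[\psi(1)\le\prod_{j\ge0}\Big(1-\frac{4^{-j}}8\Big)^{-2^j}\le\Big(1-\sum_{j\ge0}\frac{2^{-j}}8\Big)^{-1}=\frac43.\]
The first relation in \eqref{eq:conc} follows by letting $\varphi$ range over the coordinates. The second follows from $\varphi=r_i$ and $(G-\Lambda)_+\le e^{G-\Lambda}$.
\end{proof}

The two moment bounds on $G$ do not depend on $k$, although the maps $\tilde T_\xi$ need not be strict contractions. Nonexpansiveness alone would only bound the fluctuations of $\tilde x_k$ by a multiple of $\delta\sqrt k$.

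\section{Two-Stage Random Incremental Penalty Algorithm}\label{sec:algo}
We now complete the choice of the parameters. Draw $\tau$ uniformly from $[K]$, independently of $\{\xi_k\}$, and let $c=\sqrt{m/K}\le1/2$. Run the method \eqref{eq:method} with
\begin{equation}\label{eq:two}
\gamma_k=\gamma u_k^2,\qquad(s_k,\delta_k)=\begin{cases}(s,\delta)&\text{if }k<\tau,\\(cs,c\delta)&\text{if }k\ge\tau,\end{cases}
\qquad\text{and return}\quad x^{\rm av}=\frac1K\sum_{k=\tau}^{\tau+K-1}x_k.
\end{equation}
This takes fewer than $2K$ iterations. In the first stage, the iterates keep a distance of the order $\delta$ from the boundary of $X$, so their objective error is in general of the order $\delta$ at best. We will show that they are nevertheless within the distance
\begin{equation}\label{eq:rho}
\rho=\beta\sqrt n\,\Lambda\delta
\end{equation}
of feasible points whose error has a floor of the order $L\rho^2$ only. The second stage covers this short distance.

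\subsection{Preliminary Results}
Throughout this subsection, the parameters are those in \eqref{eq:param}. We couple the iterates of different ages by composing the maps in the reverse order:
\[Z_1=x_1,\qquad Z_k=\tilde T_{\xi_1}\circ\dots\circ\tilde T_{\xi_{k-1}}(x_1).\]
Each $Z_k$ has the same distribution as $\tilde x_k$. We set
\[\Delta_{kl}=\E[B_F(Z_k,Z_l)],\qquad z_k=\bar x_k-x^*,\qquad R=\max_{k\le K+1}\|z_k\|.\]
The first lemma compares the orbit with its shifts. The two trajectories being compared receive the same samples, so no variance term accumulates.

\begin{lem}\label{lem:shift}
Let Assumptions~\ref{as:f} and~\ref{as:param} hold. Let $N\in[K]$ and $\hat z=\frac1N\sum_{k=1}^Nz_k$. Then,
\[\frac{15s}{8N}\sum_{k,l=1}^N\Delta_{kl}\le\|z_1-\hat z\|^2-\|z_{N+1}-\hat z\|^2+\frac{R\delta}4+\frac{n\delta^2}8.\]
\end{lem}

\begin{proof}
The gradient of $F_\xi$ is Lipschitz continuous with constant $L+\gamma/(2\delta)\le1/(8s)$. By \eqref{eq:coco}, for all $x,x'$,
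\[\|\tilde T_\xi(x)-\tilde T_\xi(x')\|^2\le\|x-x'\|^2-\tfrac{15}8s\big(B_{F_\xi}(x,x')+B_{F_\xi}(x',x)\big).\]
The pair $(Z_{k+1},Z_{l+1})$ is obtained by applying $\tilde T_{\xi_1}$ to a pair that is independent of $\xi_1$ and distributed as $(Z_k,Z_l)$. Hence, the numbers $\Phi_{k,l}=\E\|Z_k-Z_l\|^2$ satisfy
\[\tfrac{15}8s(\Delta_{kl}+\Delta_{lk})\le\Phi_{k,l}-\Phi_{k+1,l+1}.\]
We sum over $k,l\in[N]$. Since $\Phi$ is symmetric and vanishes on the diagonal, we obtain
\[\frac{15s}8\sum_{k,l=1}^N\Delta_{kl}\le\sum_{k=2}^N(\Phi_{1,k}-\Phi_{N+1,k}).\]
As $Z_1$ is deterministic, \eqref{eq:conc} gives $\Phi_{1,k}\le\|z_1-z_k\|^2+n\delta^2/8$. Jensen's inequality gives $\Phi_{N+1,k}\ge\|z_{N+1}-z_k\|^2$. The difference of the two squared norms is affine in $z_k$, so
\[\sum_{k=2}^N\big(\|z_1-z_k\|^2-\|z_{N+1}-z_k\|^2\big)=N\big(\|z_1-\hat z\|^2-\|z_{N+1}-\hat z\|^2\big)+\|z_{N+1}-z_1\|^2.\]
Finally, $\|z_{N+1}-z_1\|$ is at most $2R$, and also at most $N\delta/8$ by \eqref{eq:T}. Its square is therefore at most $NR\delta/4$. Dividing by $N$ completes the proof.
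\end{proof}

The second lemma moves $\bar x_k$ to a nearby feasible point $y_k$, removing the small slacks that are responsible for the first-order error. It is essential that $y_k$ is deterministic, and concentration is what makes this possible.

\begin{lem}\label{lem:round}
Let Assumptions~\ref{as:f} and~\ref{as:param} hold. For each $k\ge1$, there is a deterministic point $y_k\in X$ such that $\E\|\tilde x_k-y_k\|^2\le\rho^2$ and, for all $l\ge1$,
\[f(y_k)-f^*\le\la\E[\nabla F(Z_l)],y_k-x^*\ra+\tfrac{21}{20}\Delta_{kl}+\tfrac{21}2L\rho^2+\tfrac13\gamma\delta e^{-\Lambda}.\]
\end{lem}

\begin{proof}
Let $\eta=\delta+\delta\Lambda/2$ and $\omega_i=(-r_i(\bar x_k)-\eta)_+$. The polyhedron
\[P=\{y\mid r_i(x^*)-\omega_i\le r_i(y)\le0\ \text{ for all }i\in[m]\}\subseteq X\]
contains $x^*$. Define $y_k=\Pi_P[\bar x_k]$. The point $\bar x_k$ satisfies the upper inequalities in $P$, and violates the lower ones by at most $\eta$, because $r_i(x^*)\le0$. By Lemma~\ref{lem:hoffman} and \eqref{eq:conc},
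\[\E\|\tilde x_k-y_k\|^2\le\beta^2n\eta^2+n\delta^2/8\le\rho^2.\]

By convexity, $f(y_k)-f^*\le\la\nabla f(Z_l),y_k-x^*\ra+B_f(y_k,Z_l)$. We express $\nabla f$ through $\nabla F$, use $\la a_i,x^*-y_k\ra\le\omega_i$, and apply \eqref{eq:tri}. This yields
\begin{align}\label{eq:round1}
f(y_k)-f^*\le{}&\la\nabla F(Z_l),y_k-x^*\ra+\frac\gamma{3m}\sum_{i=1}^m\omega_i\,p'_\delta(r_i(Z_l))\notag\\
&+\tfrac{21}{20}B_f(Z_k,Z_l)+\tfrac{21}2L\|Z_k-y_k\|^2.
\end{align}
To bound the sum, we claim that
\[p'_\delta(t')(-\delta-t)_+\le B_{p_\delta}(t,t')\qquad\text{for all }t,t'\in\R.\]
This is clear for $t\ge-\delta$. For $t<-\delta$, we have $p_\delta(t)=p_\delta(-\delta)$, so the right-hand side exceeds the left-hand side by $B_{p_\delta}(-\delta,t')\ge0$.

Next, $\omega_i\le(-\delta-t)_++(t-r_i(\bar x_k)-\delta\Lambda/2)_+$ for every $t$. Taking $t=r_i(Z_k)$ and $t'=r_i(Z_l)$, and using $0\le p'_\delta\le1$, we find
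\[\omega_i\,p'_\delta(r_i(Z_l))\le B_{p_\delta}\big(r_i(Z_k),r_i(Z_l)\big)+\big(r_i(Z_k)-r_i(\bar x_k)-\delta\Lambda/2\big)_+.\]
We substitute this in \eqref{eq:round1} and take expectations. The result follows from \eqref{eq:conc} and the identity $B_F(x,x')=B_f(x,x')+\frac\gamma{3m}\sum_iB_{p_\delta}(r_i(x),r_i(x'))$, in which all terms are nonnegative.
\end{proof}

From now on, $D>0$ denotes an upper bound on $\|x_1-x^*\|$.

\begin{lem}\label{lem:stage1}
Let Assumptions~\ref{as:f} and~\ref{as:param} hold. Then, the points $y_k$ of Lemma~\ref{lem:round} satisfy
\[\frac1K\sum_{k=1}^K\big(f(y_k)-f^*\big)\le\frac{2D^2+52\rho^2}{sK}+42L\rho^2.\]
\end{lem}

\begin{proof}
Fix $N\in[K]$. For $l\le N$, the correction $\tilde x_{l+1}-T_{\xi_l}(\tilde x_l)$ has norm at most $\delta/8$ by \eqref{eq:T}, and it vanishes on the event in Proposition~\ref{prop:feas}. Taking expectations and summing over $l$, we obtain
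\[s\sum_{l=1}^N\E[\nabla F(Z_l)]=z_1-z_{N+1}+d\qquad\text{for some $d$ with }\|d\|\le\delta/8.\]
Let $\hat z$ be as in Lemma~\ref{lem:shift}, and put $\hat y=\frac1N\sum_{k=1}^Ny_k$ and $S=\|z_1-\hat z\|^2-\|z_{N+1}-\hat z\|^2$. We multiply the inequality of Lemma~\ref{lem:round} by $2s/N$, sum over $k,l\in[N]$, and apply Lemma~\ref{lem:shift}. Since $s\gamma=\delta/8$ and $Ne^{-\Lambda}\le1$, this gives
\[2s\sum_{k=1}^N\big(f(y_k)-f^*\big)\le2\la z_1-z_{N+1}+d,\hat y-x^*\ra+\frac{28}{25}\Big(S+\frac{R\delta}4+\frac{n\delta^2}8\Big)+21sKL\rho^2+\frac{\delta^2}{12}.\]
By Jensen's inequality, $\|y_k-\bar x_k\|\le\rho$, so $\|\hat y-x^*-\hat z\|\le\rho$. Hence, the first term on the right is at most
\[2\la z_1-z_{N+1},\hat z\ra+4R\rho+\tfrac\delta4(R+\rho).\]
Since $S\le4R^2$, we have $\frac{28}{25}S\le S+R^2/2$. Moreover, $S+2\la z_1-z_{N+1},\hat z\ra=\|z_1\|^2-\|z_{N+1}\|^2$. Collecting the terms and using $\sqrt n\,\delta\le\rho/32$, we arrive at
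\begin{equation}\label{eq:evi}
2s\sum_{k=1}^N\big(f(y_k)-f^*\big)+\|z_{N+1}\|^2\le D^2+\tfrac12R^2+5R\rho+\rho^2+21sKL\rho^2\le\tfrac34R^2+Q,
\end{equation}
where $Q=D^2+26\rho^2+21sKL\rho^2$.

The sum on the left is nonnegative because $y_k\in X$. As \eqref{eq:evi} holds for every $N\in[K]$, and $\|z_1\|^2\le Q$, it follows that $R^2\le\frac34R^2+Q$, that is, $R^2\le4Q$. The right-hand side of \eqref{eq:evi} is therefore at most $4Q$. Taking $N=K$ gives the stated relation.
\end{proof}

\subsection{Convergence Rate Results}
\begin{prop}\label{prop:rate}
Let Assumptions~\ref{as:f} and~\ref{as:param} hold, and run the method \eqref{eq:method} as in \eqref{eq:two}. Let $\mathcal G$ be the event that $x_1,\dots,x_{\tau+K-1}$ are all feasible. Then, $\Pr(\mathcal G)\ge1-K^{-2}$ and, with $\rho$ given by \eqref{eq:rho},
\[\E\big[(f(x^{\rm av})-f^*)\one_{\mathcal G}\big]\le\frac{2D^2}{sK}+42L\rho^2+\frac{27\rho^2}{s\sqrt{mK}}.\]
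\end{prop}

\begin{proof}
By Proposition~\ref{prop:feas}, with probability at least $1-\frac12K^{-2}$, the points $x_1,\dots,x_\tau$ lie in $X_{\delta/2}\subseteq X_{c\delta}$. In that case, conditionally on the first stage, the second stage satisfies Assumption~\ref{as:param} with $cs$, $c\delta$, and $x_\tau$ in place of $s$, $\delta$, and $x_1$. A second application of Proposition~\ref{prop:feas} gives the bound on $\Pr(\mathcal G)$.

Let $\tilde x_j$ and $\tilde x^{\rm av}$ now denote the iterates and the output of \eqref{eq:two} when every step is followed by a projection on $X$. We have $\tilde x^{\rm av}=x^{\rm av}$ on $\mathcal G$, and $f(\tilde x^{\rm av})\ge f^*$ always. Thus, it suffices to bound $\E[f(\tilde x^{\rm av})]-f^*$.

Condition on $\tau=k$, and let $y$ be the projection of $y_k$ on the nonempty set $X_{c\delta}$. By Lemma~\ref{lem:hoffman}, $\|y-y_k\|\le\beta\sqrt n\,c\delta\le c\rho/32$. Therefore,
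\[f(y)\le f(y_k)+cM\rho/32,\qquad\E\big[\|\tilde x_k-y\|^2\mid\tau=k\big]\le\tfrac32\rho^2.\]
For $j\ge k$, let $q=(r_{i_j}(\tilde x_j)+c\delta)_+$ and $t=u_j^2q/16$. By \eqref{eq:q} and \eqref{eq:T}, written for $cs$ and $c\delta$, and by the convexity of $f$,
\[\|\tilde x_{j+1}-y\|^2\le\|\tilde x_j-y\|^2-2cs\big(f(\tilde x_j)-f(y)\big)-2tq+2t^2+2c^2s^2M^2.\]
Since $t\le q$, the terms $-2tq+2t^2$ can be dropped. Summing over $j=k,\dots,k+K-1$ and using convexity again, we obtain
\[\E[f(\tilde x^{\rm av})\mid\tau=k]-f(y_k)\le\frac{3\rho^2}{4csK}+cM\Big(sM+\frac\rho{32}\Big)\le\frac{\rho^2}{csK}=\frac{\rho^2}{s\sqrt{mK}}.\]
The second inequality uses $c=m/(cK)$ and $msM\le\rho/4$. It remains to average over $k\in[K]$, apply Lemma~\ref{lem:stage1}, and note that $52/K\le26/\sqrt{mK}$.
\end{proof}

Since $\rho$ is proportional to $s$, the term that does not decay with $K$ is quadratic in the stepsize. In the standard analysis, it is linear.

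\begin{cor}\label{cor:rate}
Let Assumption~\ref{as:f} hold, let $x_1\in X_{\delta_0}$ for some $\delta_0>0$, and let $K\ge4m$. With $\Lambda=32+3\ln K$ and $C=24\sqrt n\,\beta^3M\Lambda^2$, choose
\[\gamma=3m\beta^2M\Lambda,\qquad s=\min\Big\{\Big(\frac{D^2}{LC^2m^2K}\Big)^{1/3},\ \frac1{16L},\ \frac{\delta_0}{8\gamma}\Big\},\qquad\delta=8s\gamma.\]
Then, $\Pr(\mathcal G)\ge1-K^{-2}$ and
\begin{align*}
\E\big[(f(x^{\rm av})-f^*)\one_{\mathcal G}\big]\le{}&44\,(LC^2D^4)^{1/3}\Big(\frac mK\Big)^{2/3}+27\Big(\frac{C^4D^2}L\Big)^{1/3}\Big(\frac mK\Big)^{5/6}\\
&+\Big(32L+\frac{48m\beta^2M\Lambda}{\delta_0}\Big)\frac{D^2}K.
\end{align*}
\end{cor}

\begin{proof}
Assumption~\ref{as:param} holds, and $\rho=Cms$. In the first term of Proposition~\ref{prop:rate}, bound $1/s$ by the sum of the reciprocals of the three candidates for $s$. In the other two terms, bound $s$ by the first candidate.
\end{proof}

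Thus, for fixed $n,\beta,L,M,D$, and $\delta_0$, a feasible $\epsilon$-optimal point is found with constant probability after $O(m\epsilon^{-3/2})$ iterations, up to logarithmic factors.

\begin{rem}
As in \cite{NT}, knowledge of the problem constants can be traded for logarithms. On a fixed problem with a strictly feasible $x_1$, the choice $s=K^{-1/3}$, $\gamma=\ln^2K$, $\delta=8s\gamma$ satisfies Assumption~\ref{as:param} once $K$ exceeds a problem-dependent threshold. Proposition~\ref{prop:rate} then gives the rate $O(K^{-2/3}\ln^6K)$.
\end{rem}

\begin{rem}\label{rem:start}
If $X_{2\delta}\ne\emptyset$, a starting point can be computed from any $x_0$ by projecting on randomly drawn halfspaces of $X_{2\delta}$. As in \cite{LeventhalLewis}, Lemma~\ref{lem:hoffman} shows that each such step multiplies the expected squared distance to $X_{2\delta}$ by at most $1-1/(m\beta^2)$. Hence, after $\lceil2m\beta^2\ln(1+K\dist(x_0,X_{2\delta})/\delta)\rceil$ steps, the point lies in $X_\delta$ with probability at least $1-K^{-2}$. Its distance to $x^*$ exceeds $\|x_0-x^*\|$ by at most $2\dist(x^*,X_{2\delta})\le4\beta\sqrt n\,\delta$.
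\end{rem}

\section{Lower Bound for Arbitrary Penalty Parameters}\label{sec:lower}
We now show that the order $(m/K)^{2/3}$ cannot be improved. A \emph{parameter rule} is any way of choosing $s_k\ge0$, $\gamma_k\ge0$, and $\delta_k>0$ before $i_k$ is drawn. Formally, there is a filtration $\{\mathcal F_k\}$ such that $s_k,\gamma_k,\delta_k$, and $i_1,\dots,i_{k-1}$ are $\mathcal F_k$-measurable, while $i_k$ is independent of $\mathcal F_k$. A rule may be randomized, and it may depend on $K$, on the past iterates, and on the problem itself. The choices in \cite{NT} and in \eqref{eq:two} are examples.

\begin{prop}\label{prop:lower}
Let $K\ge m\ge2$. There is a problem \eqref{eq:problem} in $\R^4$ satisfying Assumption~\ref{as:f} with $L=3$, $M=2$, and $\beta=\sqrt2$, and an initial point $x_1\in X_1$ with $\|x_1-x^*\|=2$, for which the following holds. For every parameter rule with $s_k\le3/L$ for all $k$, with probability at least $1/2$, every point $x$ in the convex hull of $x_1,\dots,x_{K+1}$ satisfies
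\[f(x)-f^*+\dist(x,X)\ge2\cdot10^{-5}\Big(\frac mK\Big)^{2/3}.\]
\end{prop}

In the example, two constraints are active at the solution, and the second has a zero multiplier. A long step violates both. The second constraint then pushes the iterate to a place from which it returns only slowly. Meanwhile, the objective converts this displacement into a drift of another coordinate away from its optimal value. Short steps avoid this effect, but $K$ of them make too little progress.

\begin{proof}
Let $\eps=\frac1{25}(m/K)^{1/3}$, and write $x=(v,w,w')\in\R^2\times\R\times\R$. Let $a_1,a_2$ be unit vectors in the $v$-plane with $\la a_1,a_2\ra=1/2$, and let $b_1=b_2=0$. For $i\ge3$, the $i$th constraint is $w'\le i$; these constraints only dilute the sampling. Define
\[f(x)=-\la a_1,v\ra+\phi\Big(\sqrt{\|v\|^2+\eps^2}-\eps-\eps w\Big)+\frac{\eps^2}{17}\Big(\sqrt{1+w^2}-1\Big),\]
where $\phi(0)=0$ and $\phi'(t)=\min\{t_+,\eps\}$. Take $x_1=(-a_1-a_2,1,0)$.

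The function $\phi$ is nonnegative, convex, and nondecreasing. Its argument is convex, and has a $(1/\eps)$-Lipschitz gradient of norm at most $\sqrt{1+\eps^2}$. Hence, $f$ is convex, $\|\nabla f\|\le2$, and $\nabla f$ is Lipschitz continuous with constant $(1+\eps^2)+1+\eps^2/17\le3$. On $X$, we have $f\ge0=f(0)$, so we can take $x^*=0$. The claims on $\beta$ and $x_1$ follow by direct computation. Since $\la a_1,v\ra\le\dist(x,X)$, every point with $w\ge3/4$ satisfies
\[f(x)-f^*+\dist(x,X)\ge\eps^2/68\ge2\cdot10^{-5}(m/K)^{2/3}.\]
It therefore suffices to show that, with probability at least $1/2$, we have $w_k\ge3/4$ for all $k\le K+1$. Recall that $s_k\le1$.

\medskip\noindent\emph{Step 1: the dynamics.}
Write $v_k=\alpha_ka_1-\mu_ka_2$, so that $r_2(x_k)=\alpha_k/2-\mu_k$. We have $\|\alpha a_1-\mu a_2\|^2\ge\frac34\max\{\alpha^2,\mu^2\}$ for all $\alpha,\mu$, and $\|\nabla_vf+a_1\|\le\eps$. Hence,
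\begin{equation}\label{eq:dyn}
\alpha_{k+1}=\alpha_k+s_k(1+\theta_k)-t_k\one_{\{i_k=1\}},\qquad\mu_{k+1}=\mu_k+s_k\theta'_k+t_k\one_{\{i_k=2\}},
\end{equation}
where $|\theta_k|,|\theta'_k|\le2\eps\le1/2$ and $t_k=s_k\gamma_kp'_{\delta_k}(r_{i_k}(x_k))$. Note that $0\le t_k\le s_k\gamma_k$, and that $t_k\ge s_k\gamma_k/2$ when the sampled constraint is violated.

Call an iteration $k\in[K]$ \emph{near} if $\max\{|\alpha_k|,|\mu_k|\}\le5\eps$, and \emph{far} otherwise. If $k$ is far and $w_k\le2$, then $\|v_k\|\ge4\eps$, and the argument of $\phi$ is at least $\eps$. Consequently,
\begin{equation}\label{eq:w}
w_{k+1}-w_k\ge\begin{cases}\frac{16}{17}\eps^2s_k&\text{if $k$ is far and }w_k\le2,\\[2pt]-\frac1{17}\eps^2s_k&\text{in all cases.}\end{cases}
\end{equation}

\medskip\noindent\emph{Step 2: the effect of a long step.}
A near iteration $k$ with $s_k\ge240\eps$ is called a \emph{trial}. Given a trial $k$, call $l\in\{k+1,\dots,K\}$ \emph{early} if $\sum_{j=k+1}^{l-1}s_j\le1$. The trial is a \emph{success} if all early iterations are far. We claim that, conditionally on $\mathcal F_k$, this happens with probability at least $1/8$.

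The event $i_k\ne1$ has probability at least $1/2$. Suppose that it occurs, and condition on $\mathcal F_{k+1}$. Let
\[U_l=\sum_{j=k}^{l-1}t_j\one_{\{i_j=1\}},\qquad V_l=\sum_{j=k}^{l-1}t_j\one_{\{i_j=2\}},\]
so that $U_{k+1}=0$. By \eqref{eq:dyn}, every early $l$ satisfies
\[\alpha_l\ge115\eps-U_l,\qquad|\mu_l-V_l|\le9\eps.\]
Thus, an early $l$ can be near only if $U_l\ge60\eps$ and $V_l<15\eps$.

Let $I$ be the set of early $l$ with $U_l<60\eps$ and $V_l<15\eps$. This is a possibly empty interval starting at $k+1$, and $\{l\in I\}\in\mathcal F_l$. For $l\in I$, the second constraint is violated, since $r_2(x_l)\ge55\eps/2-24\eps>0$. Consider
\[Y_j=\sum_{l\in I}\min\{s_l\gamma_l,60\eps\}\one_{\{i_l=j\}},\qquad j=1,2.\]
These two variables have the same conditional expectation, since $i_l$ is uniform and independent of $\mathcal F_l$. Each term of $Y_2$ is at most twice the corresponding increment of $V$. So the terms before the last element of $I$ add up to at most $30\eps$, and $Y_2\le90\eps$ always.

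If the trial is not a success, then $I$ ends because $U$ reaches $60\eps$ while $V$ is still below $15\eps$. In that case, $Y_1\ge60\eps$ and $Y_2\le30\eps$. The conditional probability $\pi$ of this case therefore satisfies $60\pi\le30\pi+90(1-\pi)$. Hence, $\pi\le3/4$, which proves the claim.

\medskip\noindent\emph{Step 3: counting.}
Split $[K]$ into runs by cutting after each iteration with $i_k=1$. By Markov's inequality, there are at most $4K/m+1\le5K/m$ runs with probability at least $3/4$. Within a run, $\alpha_{k+1}\ge\alpha_k+s_k/2$ at every iteration but the last. Hence, the stepsizes of the near iterations of a run, excluding the last near one, add up to at most $20\eps$. So each run contains at most one trial, and its other near iterations have total stepsize at most $260\eps$. With probability at least $3/4$, we conclude that:
\begin{itemize}
\item[(a)] there are at most $5K/m$ trials, and the near iterations that are not trials have total stepsize at most $1300\eps K/m\le\eps^{-2}$.
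\end{itemize}
Let $H=\lfloor\eps^{-2}\rfloor$. Number the trials in order, and count those that never occur as successes. The outcome of each trial is known when the next one begins. By Step~2 and the Azuma--Hoeffding inequality, $H$ given consecutive trials contain fewer than $H/16$ successes with probability at most $e^{-H/128}$. Since $y^{3/2}e^{-(y-1)/128}\le600$ for all $y>0$, we have $(5K/m)e^{-H/128}\le5\cdot600/25^3<1/4$. By the union bound, with probability at least $1/2$, property (a) holds together with:
\begin{itemize}
\item[(b)] any $H$ consecutive trials in $[K]$ contain at least $H/16$ successes.
\end{itemize}

\medskip\noindent\emph{Step 4: conclusion.}
Assume (a) and (b), and let $k\le K+1$ be such that $w_k<1$. Let $j<k$ be the last earlier index with $w_j\ge1$, and let $N$ be the number of trials among $j+1,\dots,k-1$. By (a), the near iterations in this range have total stepsize at most $N+\eps^{-2}$. By (b), at least $(N-H)/16$ of these trials are successes. Each success, unless it is the last trial in the range, is followed by far iterations of total stepsize more than $1$ before the next near iteration. Hence, the far iterations in the range have total stepsize at least $(N-H)/16-1$. By \eqref{eq:w},
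\[w_k\ge1-\frac{\eps^2}{17}+\frac{16\eps^2}{17}\Big(\frac{N-H}{16}-1\Big)-\frac{\eps^2}{17}\big(N+\eps^{-2}\big)\ge1-\eps^2-\frac2{17}\ge\frac34.\qedhere\]
\end{proof}

\begin{rem}
The problems in Proposition~\ref{prop:lower} satisfy the hypotheses of Corollary~\ref{cor:rate} with $n,\beta,L,M,D$, and $\delta_0$ independent of $m$ and $K$. The two bounds therefore match in both $m$ and $K$, up to a power of $\ln K$, for all $K\ge4m$.
\end{rem}

\section{Conclusion}\label{sec:concl}
On smooth convex problems with strictly feasible linear constraints, the best worst-case rate of the random incremental Huber penalty method with stepsizes at most $3/L$ is $(m/K)^{2/3}$, up to logarithmic factors. The sampling noise does not accumulate, and the rate is limited by a displacement of the iterates that is proportional to the stepsize.

Several questions remain open. Our concentration argument needs a random penalty parameter, and we do not know whether deterministic parameters give the same rate with polynomial constants. We do not claim that the dependence on $n$ and $\beta$ is optimal. Finally, the lower bound concerns the iteration \eqref{eq:method}, and does not cover momentum or stepsizes larger than $3/L$.

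\appendix

\section{Proof of Lemma~\ref{lem:hoffman}}\label{app:hoffman}
Let $y=\Pi_P[x]$, and suppose that $y\ne x$. The vector $x-y$ lies in the normal cone of $P$ at $y$. By Carath\'eodory's theorem for cones, $x-y=\sum_{i\in I}\nu_ia_i$ with $\{a_i\}_{i\in I}$ linearly independent. Here, $\la a_i,y\ra$ is the upper endpoint of $J_i$ if $\nu_i>0$, and the lower endpoint if $\nu_i<0$. Therefore,
\[\|x-y\|^2=\sum_{i\in I}\nu_i\la a_i,x-y\ra\le\sum_{i\in I}|\nu_i|v_i\le\beta\|x-y\|\Big(\sum_{i\in I}v_i^2\Big)^{1/2}.\]
Since $|I|\le n$, both bounds follow.\qed

\section{Proof of Proposition~\ref{prop:feas}}\label{app:feas}
We use an exponential drift argument, following Hajek \cite{Hajek}. Let $d_k=\dist(x_k,X_\delta)$, and let $\sigma$ be the first $k$ with $d_k>\delta/2$. For $k<\sigma$, we have $x_k\in X_{\delta/2}$, so it suffices to bound $\Pr(\sigma\le K+1)$.

Let $k<\sigma$, $y=\Pi_{X_\delta}[x_k]$, $q=q_{i_k}(x_k)$, and $t=u_k^2q/16$. Then $q\le d_k$, and \eqref{eq:q} gives
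\[\|x_k-ta_{i_k}-y\|^2\le d_k^2-2tq+t^2\le d_k^2-u_k^2q^2/16.\]
Put $\zeta_k=u_k^2q^2/d_k^2\in[0,1]$, with $\zeta_k=0$ if $d_k=0$. By \eqref{eq:T},
\[d_{k+1}\le(1-\zeta_k/32)\,d_k+sM.\]
Let $\lambda=4\Lambda/\delta$. By Assumption~\ref{as:param}, $\lambda sM=\Lambda M/(2\gamma)\le1/(6m\beta^2)$. Write $\E_k$ for the expectation given $\xi_1,\dots,\xi_{k-1}$.

If $d_k\ge\delta/4$, then $\lambda d_k/32\ge1$, and Lemma~\ref{lem:hoffman} applied to $X_\delta$ gives $\E_k[\zeta_k]\ge1/(3m\beta^2)$. Since $e^{-\zeta}\le1-\zeta/2$ on $[0,1]$,
\[\E_k[e^{\lambda d_{k+1}}]\le e^{\lambda d_k+\lambda sM}\Big(1-\frac1{6m\beta^2}\Big)\le e^{\lambda d_k}.\]
If $d_k<\delta/4$, then $e^{\lambda d_{k+1}}\le2e^\Lambda$.

In both cases, $\E_k[e^{\lambda d_{k+1}}]\le e^{\lambda d_k}+2e^\Lambda$. Since $d_1=0$, it follows that
\[\E\big[\exp(\lambda d_{\min\{\sigma,K+1\}})\big]\le1+2Ke^\Lambda\le3Ke^\Lambda.\]
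On the event $\sigma\le K+1$, the exponential exceeds $e^{2\Lambda}$. By Markov's inequality, $\Pr(\sigma\le K+1)\le3Ke^{-\Lambda}\le\frac12K^{-2}$.\qed

\end{document}
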